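\documentclass[final]{siamltex}

\usepackage{amsmath,amsfonts,amssymb}

\DeclareMathAlphabet{\mathbf}{OT1}{cmr}{bx}{it}
\newcommand{\va}{{\mathbf a}}
\newcommand{\vb}{{\mathbf b}}
\newcommand{\vd}{{\mathbf d}}
\newcommand{\ve}{{\mathbf e}}
\newcommand{\vf}{{\mathbf f}}
\newcommand{\vg}{{\mathbf g}}
\newcommand{\vr}{{\mathbf r}}
\newcommand{\vu}{{\mathbf u}}
\newcommand{\vv}{{\mathbf v}}
\newcommand{\vw}{{\mathbf w}}
\newcommand{\vx}{{\mathbf x}}
\newcommand{\vy}{{\mathbf y}}
\newcommand{\vz}{{\mathbf z}}
\newcommand{\spK}{{\mathcal K}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\renewcommand{\d}{\,\mathrm{d}}
\DeclareMathOperator{\Span}{span}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}
\newtheorem{remarksimple}[theorem]{Remark}
\newenvironment{remark}{\begin{remarksimple}\normalfont}{\hfill$\diamond$\end{remarksimple}}

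\title{Small sketches suffice for restarted Krylov\\ approximations of matrix functions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
When a restarted Krylov method for $f(A)\vb$ is combined with randomized sketching, each cycle loses a constant factor in the residual bound. The cycle itself may gain only a factor $1-O(1/\kappa)$, where $\kappa$ is the condition number of $A$. Convergence proofs based on subspace embeddings therefore need sketches that grow with $\kappa$. We show that this growth is unnecessary if the sketch is redrawn in every cycle. If the numerical range of $A$ lies in a sector of half-angle $\varphi<\pi/4$, then restarted sketched GMRES with any restart length $m$ converges for all Stieltjes functions as soon as the Gaussian sketch has $m+2/\cos2\varphi$ rows. For a general positive real matrix, $O(m)$ rows suffice, with a constant that depends only on a P\'eclet-type number of $A$. The bounds are nonasymptotic and extend to fast sketches. The angle $\pi/4$ is sharp, and with a fixed sketch the method can stagnate even for Hermitian positive definite $A$. As a by-product, we obtain convergence of the classical restarted Arnoldi method for $\varphi<\pi/4$.
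\end{abstract}

\section{Introduction}

Polynomial Krylov methods are the standard tool for approximating $f(A)\vb$ when $A\in\C^{N\times N}$ is large and sparse. For non-Hermitian $A$, they are limited by the cost of storing and orthogonalizing the Krylov basis. The main remedies are
\begin{itemize}
\item restarting \cite{EE06,FGS14a}, which keeps the Krylov dimension at a fixed value $m$,
\item sketching \cite{BG22,CKN24,GS23,NT24}, which replaces the Euclidean inner product by that of vectors compressed with a random matrix $S\in\C^{s\times N}$, and
\item the combination of the two \cite{BCM25,GMAM25,GLN26}.
\end{itemize}
G\"uttel and Schweitzer \cite{GS23} introduced sketched FOM and GMRES approximants to $f(A)\vb$. They proved convergence of the latter for positive real $A$ and Stieltjes functions
\[
f(z)=\int_0^\infty\frac{\mathrm{d}\mu(t)}{t+z},\qquad \mu\ge0,\qquad\int_0^\infty\frac{\mathrm{d}\mu(t)}{t+1}<\infty,
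\]
a class that contains $z^{-\alpha}$ for $0<\alpha\le1$ and $\log(1+z)/z$. Two of the questions they left open are how to choose $s$ and how to restart. G\"uttel, Liu, and Nyman \cite{GLN26} have since developed quadrature-based restarts with sketching, and they give conditional convergence bounds for the GMRES-type (harmonic) variant. Grigori et al.\ \cite{GKSS26} take another route and remove the effect of the sketch by additional computations with vectors of length $N$.

Restarting makes the choice of $s$ much more delicate. The usual hypothesis is that $S$ is an $\varepsilon$-subspace embedding,
\begin{equation}\label{eq:embed}
(1-\varepsilon)\|\vv\|^2\le\|S\vv\|^2\le(1+\varepsilon)\|\vv\|^2
\end{equation}
for all $\vv$ in the current Krylov space. It implies that the sketched GMRES residual is at most $\sqrt{(1+\varepsilon)/(1-\varepsilon)}$ times the optimal one. Without restarts this factor is paid once. With restarts it is paid in every cycle, while a cycle of exact GMRES may reduce the residual only by a factor $1-O(m^2/\kappa)$, where $\kappa=\|A\|\|A^{-1}\|$. For fixed $m$, such an argument needs $\varepsilon=O(1/\kappa)$ and hence $s$ of order $\kappa^2$. The exact formula for the expected residual under Gaussian sketching \cite{BP20,EW26} lowers this to order $\kappa$. For a second-order differential operator in two dimensions, that is still of order $N$.

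In this paper we prove convergence with sketch sizes that do not depend on $\kappa$. Write $A=M+iK$ with $M$ and $K$ Hermitian. We assume throughout that $A$ is positive real, i.e., $\delta:=\lambda_{\min}(M)>0$. Let $\varphi\in[0,\pi/2)$ and $P\ge\tan\varphi$ satisfy
\begin{equation}\label{eq:phiP}
\|M^{-1/2}KM^{-1/2}\|\le\tan\varphi,\qquad \|KM^{-1/2}\|\le P\sqrt\delta .
\end{equation}
The first inequality says that the numerical range $W(A)$ lies in the sector $|\arg z|\le\varphi$. For standard discretizations of a convection--diffusion operator, $P$ is a global P\'eclet number and can be chosen independently of the mesh size. We consider two regimes:
\begin{itemize}
\item[(A)] $\varphi<\pi/4$ and $s\ge m+2/\cos2\varphi$;
\item[(B)] $\varphi$ is arbitrary and $s\ge C_0m$, where $C_0$ depends only on $P$.
\end{itemize}
Our main result, Theorem~\ref{thm:main}, states that in either regime restarted sketched GMRES with independent complex Gaussian sketches converges geometrically for all Stieltjes functions and every restart length. For fixed $m$, it needs $O(\kappa)$ matrix-vector products per digit, the same order as the unsketched method in the worst case. For Hermitian $A$, the sketch needs only $m+2$ rows. Such a sketch is far from satisfying \eqref{eq:embed}, and its expected squared residual exceeds the optimal one by the factor $1+m/2$ in every cycle.

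The idea is to follow the error instead of the residual. Sketching adds a random vector of mean zero to the GMRES error. We show that the variance of this vector is bounded by a multiple of the \emph{decrease} of the squared error in the same cycle. So in a cycle that makes little progress, the sketch also does little harm. For Hermitian positive definite matrices, it is classical that the Euclidean errors of the conjugate gradient and minimal residual methods decrease \cite{FS12,HS52}. Our inequalities extend this fact to non-Hermitian matrices and make it quantitative.

Section~\ref{sec:method} defines the method and describes a single cycle. Section~\ref{sec:cycle} contains the deterministic inequalities, and section~\ref{sec:conv} derives the convergence theorems, including one for restarted FOM without sketching. Fast sketches are treated in section~\ref{sec:impl}. The examples in section~\ref{sec:ex} show that the angle $\pi/4$ cannot be increased and that the sketch has to be redrawn. Open questions are collected in section~\ref{sec:concl}.

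All results assume exact arithmetic. Unless stated otherwise, $c$ and $C$ denote positive constants that depend only on $\varphi$ in regime (A) and only on $P$ in regime (B). Their values may change from line to line.

\section{Restarted sketched GMRES approximation}\label{sec:method}

Let $\Pi_m$ denote the polynomials of degree at most $m$, and let $\spK_{m+1}(A,\vr)=\{p(A)\vr:p\in\Pi_m\}$. Starting from $\vr_0=\vb$, cycle $n$ draws a new sketching matrix $S_n\in\C^{s\times N}$ with $s>m$ and computes
\[
q_n=\mathop{\rm argmin}_{q\in\Pi_m,\ q(0)=1}\|S_nq(A)\vr_{n-1}\|,\qquad \vr_n=q_n(A)\vr_{n-1}.
\]
Put $Q_n=q_1\cdots q_n$. For the shifted system $(tI+A)\vx(t)=\vb$ we take the Krylov approximant with residual $\vr_n/Q_n(-t)$. Integration over $t$ gives
\begin{equation}\label{eq:rsgmres}
\widetilde\vf_n=\int_0^\infty(tI+A)^{-1}\Big(\vb-\frac{\vr_n}{Q_n(-t)}\Big)\d\mu(t).
\tag{rsGMRES}
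\end{equation}

We make three observations about this definition.
\begin{enumerate}
\item The vector $\widetilde\vf_n$ is obtained by interpolating $f$ at the zeros of $Q_n$. It is the restarted sketched harmonic Arnoldi approximant of \cite{GLN26}, here with an independent sketch in each cycle. For $S_n=I$ it is the approximant of \cite{FGS14b}, and for $f(z)=1/z$ it is restarted sketched GMRES for $A\vx=\vb$.
\item In contrast to the sketched GMRES approximant of \cite{GS23}, the shifted residuals are collinear. This allows $\widetilde\vf_n$ to be updated by quadrature while storing $m+O(1)$ vectors \cite{FGS14a,GLN26}.
\item The approximant does not depend on the Krylov basis, which may be generated by truncated or by sketched orthogonalization.
\end{enumerate}
We assume that $\dim\spK_{m+1}(A,\vb)=m+1$, since otherwise the first cycle is exact. For the sketches used below, the coefficients of $q_n$ have a density. Almost surely, $q_n$ then has no zero in $\Lambda(A)\cup(-\infty,0]$, so that no later cycle breaks down and \eqref{eq:rsgmres} is well defined.

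\subsection{An Arnoldi relation for the inverse}

Consider one cycle with initial residual $\vr$, and let $B=A^{-1}$. As is customary for harmonic Ritz values \cite{PPV95}, we view the cycle as a projection of $B$. This is done only for the analysis. The Arnoldi process for $B$ with starting vector $A^m\vr$ gives
\begin{equation}\label{eq:arnoldi}
BU=UH+h\vu\ve_m^T,\qquad h>0 .
\end{equation}
Here $U=[\vu_1,\dots,\vu_m]$ is an orthonormal basis of $A\spK_m(A,\vr)$, and $[U,\vu]$ is one of $\spK_{m+1}(A,\vr)$. We write
\[
\gamma=\vu^H\vr,\qquad \alpha=\vu^HB\vu,\qquad \tau=\tr H,\qquad T=\re\tau .
\]

\begin{lemma}\label{lem:cycle}
The exact GMRES residual is $\gamma\vu=q_*(A)\vr$, where $\gamma>0$ and $q_*(z)=\det(I-zH)$. Moreover,
\begin{equation}\label{eq:trace}
B\vr-\gamma B\vu\in\Span[U,\vu],\qquad \vu^HB\vr=\gamma(\alpha+\tau).
\end{equation}
If $p\in\Pi_m$ and $p(A)\vr=\gamma(\xi\vu+U\vx)$, then for $t\ge0$
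\begin{equation}\label{eq:eval}
p(-t)=q_*(-t)\big(\xi+\va(t)^T\vx\big),\qquad \va(t)^T=-th\,\ve_m^T(I+tH)^{-1}.
\end{equation}
\end{lemma}

\begin{proof}
The characteristic polynomial of $H$, evaluated at $B$, maps $A^m\vr$ to a positive multiple of $\vu$. This image equals $q_*(A)\vr$. As $q_*(0)=1$, it differs from $\vr$ by an element of $\Span U$, so it is $\gamma\vu$ and it is the GMRES residual. Since $(1-q_*(z))/z=\tau+O(z)$, we have $B\vr-\gamma B\vu\in\tau\vr+\Span U$, which gives \eqref{eq:trace}.

Write $\vu_j=p_j(A)\vr$ with $p_j\in\Pi_m$. Multiplying \eqref{eq:arnoldi} by $A$ yields the polynomial identity $[p_1,\dots,p_m](I-zH)=zh\gamma^{-1}q_*\ve_m^T$. Setting $z=-t$ proves \eqref{eq:eval}.
\end{proof}

The eigenvalues of $H$ have positive real parts. Hence $|q_*(-t)|$ is increasing in $t\ge0$, and
\begin{equation}\label{eq:qlower}
|q_*(-t)|\ge1+tT .
\end{equation}

\subsection{Distribution of the sketching error}

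The sketched cycle ends with the residual
\begin{equation}\label{eq:rplus}
\vr^+=\gamma(\vu+U\vx),\qquad \vx=-(SU)^\dagger S\vu .
\end{equation}
We call $S$ \emph{Gaussian} if its entries are independent standard complex normal variables. In this case, given $SU$, the vector $\vx$ is complex normal with covariance $\Sigma=((SU)^HSU)^{-1}$. For every unit vector $\vv$, the variable $1/(\vv^H\Sigma\vv)$ has the Gamma distribution with shape $s-m+1$. Since one-dimensional marginals determine the law, we obtain the well-known representation
\begin{equation}\label{eq:law}
\vx\sim\sigma\vg,\qquad \sigma^{-2}\sim\mathrm{Gamma}(s-m+1),
\end{equation}
where $\vg\in\C^m$ is standard complex normal and independent of $\sigma$. Thus $\E\vx=0$ and $\E\vx\vx^H=I/(s-m)$, and the density $\psi_0$ of $\vx$ is proportional to $(1+\|\vx\|^2)^{-s-1}$.

To include fast sketches, we say that a cycle is \emph{$\beta$-regular} if, conditionally on the previous cycles, $\vx$ has a density $\psi$ with $|\psi-\psi_0|\le\beta\psi_0$. Independent Gaussian sketches give $\beta=0$.

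\section{Error reduction in a single cycle}\label{sec:cycle}

We measure residuals in the norm $\|R\vr\|$, where $R=(A+\lambda I)^{-1}$ and $\lambda\ge0$ is fixed. For $\lambda=0$ this is the Euclidean norm of the error. Let
\[
\Delta=\|R\vr\|^2-\gamma^2\|R\vu\|^2
\]
be the decrease achieved by exact GMRES. By \eqref{eq:rplus} and \eqref{eq:law}, a Gaussian sketch gives
\begin{equation}\label{eq:exact}
\E\|R\vr^+\|^2=\|R\vr\|^2-\Delta+\frac{\gamma^2\|RU\|_F^2}{s-m}.
\end{equation}
Our aim is therefore to find $\lambda$ and $\Theta$ such that, for every $\vr$,
\begin{equation}\label{eq:key}
\gamma^2\|RU\|_F^2\le\Theta\Delta
\qquad\text{and}\qquad
\Delta\ge c\min\{1,T/\|B\|\}\,\|R\vr\|^2 .
\end{equation}
Because $\|R\vr\|^2=\gamma^2\|R\vu\|^2+\Delta$, it is enough to prove the second inequality with $\gamma^2\|R\vu\|^2$ in place of $\|R\vr\|^2$.

We use the sectorial decomposition; see, e.g., \cite{Zh15}. Let $Z$ be positive real with $W(Z)$ in the sector $|\arg z|\le\varphi$. This includes $A$, $B$, and their compressions. Diagonalizing the Hermitian and skew-Hermitian parts of $Z$ by one congruence gives
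\begin{equation}\label{eq:sect}
Z=X^HDX,\qquad D=\mathrm{diag}(d_j),\quad d_j=e^{i\varphi_j},\quad|\varphi_j|\le\varphi,
\end{equation}
with $X$ nonsingular. We write $\|\cdot\|_*$ for the nuclear norm.

\begin{lemma}\label{lem:sect}
We have $\|Z\|_*\le\sec\varphi\,\re\tr Z$, and for all $\vx,\vy$,
\begin{equation}\label{eq:cs1}
|\vx^HZ\vy|^2\le\sec^2\!\varphi\;\re(\vx^HZ\vx)\,\re(\vy^HZ\vy).
\end{equation}
If $\varphi\le\pi/4$, then also
\begin{equation}\label{eq:cs2}
|\vx^HZ\vy|^2\le\sec^2\!\varphi\;\re\big(\overline{\vx^HZ\vx}\;\vy^HZ\vy\big).
\end{equation}
\end{lemma}

\begin{proof}
The first two claims follow from \eqref{eq:sect}, the Cauchy--Schwarz inequality, and $\re d_j\ge\cos\varphi$. If $\varphi\le\pi/4$, then $\cos(\varphi_j-\varphi_k)\ge0$ for all $j,k$. For nonnegative numbers $a_j,b_j$, symmetrization and $a_j^2b_k^2+a_k^2b_j^2\ge2a_jb_ja_kb_k$ then give
\begin{equation}\label{eq:sym}
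\re\Big(\overline{\sum_ja_j^2d_j}\ \sum_kb_k^2d_k\Big)\ge\sum_{j,k}\cos(\varphi_j-\varphi_k)\,a_jb_ja_kb_k=\Big|\sum_ja_jb_jd_j\Big|^2 .
\end{equation}
The right-hand side is at least $\cos^2\!\varphi\,(\sum_ja_jb_j)^2$. For \eqref{eq:cs2}, let $a_j$ and $b_j$ be the moduli of the entries of $X\vx$ and $X\vy$.
\end{proof}

From \eqref{eq:cs1} we get $\|Z\vy\|^2\le\sec^2\!\varphi\,\|Z\|\re(\vy^HZ\vy)$. Applied to $Z=A$ and $Z=B$, this shows that $\re(\vv^HB\vv)\ge\cos^2\!\varphi/\|A\|$ for unit vectors $\vv$, and that $\cos^2\!\varphi\le\delta\|B\|\le1$. We record the consequences
\begin{equation}\label{eq:basic}
T\ge\frac{cm}{\|A\|},\qquad \|H\|_*\le CT,\qquad h^2\le CT|\alpha|,\qquad\|B\vu\|^2\le C\|B\||\alpha| .
\end{equation}

\subsection{Sectors of half-angle less than $\pi/4$}

Here the Euclidean error is the right quantity to follow.

\begin{theorem}\label{thm:A}
If $\varphi<\pi/4$, then \eqref{eq:key} holds with $\lambda=0$ and $\Theta=1/\cos2\varphi$.
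\end{theorem}

\begin{proof}
By \eqref{eq:trace}, the vectors $B\vr$ and $\gamma B\vu$ have the same component orthogonal to $\Span[U,\vu]$. We drop the component of $B\vr$ in $\Span U$ and obtain
\[
\Delta/\gamma^2\ge|\alpha+\tau|^2-|\alpha|^2-\|U^HB\vu\|^2=|\tau|^2+2J-\|U^HB\vu\|^2,
\]
where $J=\re(\bar\alpha\tau)$. Summing \eqref{eq:cs2} over the pairs $(\vu_j,\vu)$, $(\vu,\vu_j)$, and $(\vu_j,\vu_k)$, respectively, gives
\[
\|U^HB\vu\|^2\le J\sec^2\!\varphi,\qquad h^2\le J\sec^2\!\varphi,\qquad\|H\|_F^2\le|\tau|^2\sec^2\!\varphi .
\]
Since $2-\sec^2\!\varphi=\cos2\varphi\,\sec^2\!\varphi\le1$, it follows that
\[
\Delta/\gamma^2\ge\cos2\varphi\,\sec^2\!\varphi\,(|\tau|^2+J)\ge\cos2\varphi\,(\|H\|_F^2+h^2)=\cos2\varphi\,\|BU\|_F^2 .
\]
Finally, $J\ge\cos2\varphi\,|\alpha|T$, so $\Delta\ge c(T/\|B\|)\gamma^2\|B\vu\|^2$ by \eqref{eq:basic}.
\end{proof}

\begin{remark}
By \eqref{eq:exact}, a cycle with a Gaussian sketch retains in expectation at least the fraction
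\[
1-\frac{1}{(s-m)\cos2\varphi}
\]
of the decrease in squared error that exact GMRES would achieve from the same residual. This fraction depends on $s$ and $m$ only through the oversampling $s-m$.
\end{remark}

\subsection{General positive real matrices}

For wider sectors we use a shift $\lambda>0$. The norm $\|R\vr\|$ then behaves like the residual norm at low frequencies, where $K$ may dominate, and like the error norm at high frequencies, where $M$ dominates.

\begin{theorem}\label{thm:B}
There are constants $C_1,C_2$, depending only on $P$, such that \eqref{eq:key} holds with $\lambda=C_1\delta$ and $\Theta=C_2m$.
\end{theorem}

\begin{proof}
We scale $A$ so that $\delta=1$, and write $\|X\|_M^2=\tr X^HMX$ for vectors and matrices. Then $\|\vy\|\le\|\vy\|_M$ and $\|K\vy\|\le P\|\vy\|_M$. Let $\lambda\ge1$. Until $\lambda$ is fixed, the constants do not depend on it. The matrices $\lambda R$ and $E=AR=I-\lambda R$ have norm at most one. Put
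\[
\vv=\lambda R\vu,\quad \vw=E\vu,\quad m_v=\vv^HM\vv,\quad k_v=\vv^HK\vv,\quad\zeta=q_*(-\lambda).
\]
Then $\vu=\vv+\vw$, $\vv^H\vw=(m_v+ik_v)/\lambda$, and $|k_v|\le Pm_v$.

The polynomial $1-q_*(z)/\zeta$ is divisible by $z+\lambda$. Therefore $E\vr-\gamma\vw/\zeta\in\Span U$, and $\lambda R\vr\in\gamma(\vu-\vw/\zeta)+\Span U$. Dropping the component in $\Span U$ and using $U^H\vw=-U^H\vv$, we find
\begin{equation}\label{eq:B1}
\frac{\lambda^2\Delta}{\gamma^2}\ge
\underbrace{2\re\big((1-\zeta^{-1})\vv^H\vw\big)-\frac{\|U^H\vv\|^2}{|\zeta|^2}}_{=:\ \Omega}
+|1-\zeta^{-1}|^2\|\vw\|^2 .
\end{equation}
We claim that, for sufficiently large $\lambda$ and with $\eta=\min\{1,\lambda T\}$,
\begin{equation}\label{eq:B2}
\lambda^2\Delta/\gamma^2\ge c\big(\eta\,m_v/\lambda+\eta^2\|\vw\|^2\big).
\end{equation}
If $\lambda T\ge4(1+P)$, then $|\zeta|\ge4(1+P)$ by \eqref{eq:qlower}. As $\|U^H\vv\|\le\|\vw\|$, the right-hand side of \eqref{eq:B1} is then at least $m_v/\lambda+\|\vw\|^2/2$.

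Now let $\lambda T<4(1+P)$. Then $\lambda\|H\|_*\le C$, $|\zeta|\le C$, and $|1-\zeta^{-1}|\ge\eta/2$. So it suffices to show that $|\zeta|^2\Omega\ge cTm_v$.

Let $X=BU$, so that $H=X^H(M-iK)X$ and $\|X\|_M^2=T$. Multiplying \eqref{eq:arnoldi} by $\lambda R$ and using $RU=EX$ gives
\[
X=h\vv\ve_m^T+Y,\qquad Y=EX(I+\lambda H).
\]
If $\vz=E\vy$, then $\|\vz\|_M^2+\lambda\|\vz\|^2=\re(\vz^HA\vy)\le(1+P)\|\vz\|_M\|\vy\|_M$. With $\epsilon=\lambda^{-1/2}$ we conclude that
\[
\|Y\|_M\le C\sqrt T,\qquad\|Y\|_F\le C\epsilon\sqrt T,\qquad h\sqrt{m_v}\le C\sqrt T,
\]
and consequently
\begin{equation}\label{eq:B3}
\|X^HKX-h^2k_v\ve_m\ve_m^T\|_*\le C\epsilon T,\qquad
\|X^HK\vv-hk_v\ve_m\|\le C\epsilon\sqrt{Tm_v}.
\end{equation}

On sets bounded in the nuclear norm, $Z\mapsto\det(I+Z)$ is Lipschitz in that norm, uniformly in the dimension. By the first estimate in \eqref{eq:B3}, the number $\zeta=\det(I+\lambda H)$ thus satisfies $\im\zeta=-\lambda h^2k_v\zeta_1+O(\epsilon\lambda T)$, where $\zeta_1\ge1$ is the leading minor of order $m-1$ of $I+\lambda X^HMX$. Also $|\zeta|^2-\re\zeta\ge\lambda T$ by \eqref{eq:qlower}. Hence
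\begin{align*}
|\zeta|^2\re\big((1-\zeta^{-1})\vv^H\vw\big)
&=\lambda^{-1}\big[(|\zeta|^2-\re\zeta)m_v-k_v\im\zeta\big]\\
&\ge Tm_v+h^2k_v^2-C\epsilon Tm_v .
\end{align*}
Put $a=\im(\ve_m^TX^HM\vv)$ and $b=h|k_v|\le C\sqrt{Tm_v}$. We have $U^H\vv=X^H(M-iK)\vv$ and $a^2\le\|X^HM\vv\|^2\le Tm_v$. The second estimate in \eqref{eq:B3} therefore gives
\[
\|U^H\vv\|^2\le Tm_v+b^2+2|a|b+C\epsilon Tm_v .
\]
Together these bounds yield
\begin{equation}\label{eq:B4}
|\zeta|^2\Omega\ge\Omega_0-C\epsilon Tm_v,\qquad \Omega_0=(Tm_v-a^2)+(b-|a|)^2 .
\end{equation}

To bound $\Omega_0$ from below, consider
\[
\vd=X\ve_m+i(a/m_v)\vv=(h+ia/m_v)\vv+Y\ve_m .
\]
The first expression gives $m_v\|\vd\|_M^2=m_v\|X\ve_m\|_M^2-a^2\le\Omega_0$. The second gives $h\|\vv\|\le\|\vd\|+C\epsilon\sqrt T$. Since $|k_v|\le P\|\vv\|\sqrt{m_v}$, we obtain
\[
b\le P\sqrt{\Omega_0}+C\epsilon\sqrt{Tm_v}.
\]
With $|a|\le b+\sqrt{\Omega_0}$ this implies $Tm_v\le a^2+\Omega_0\le C\Omega_0+C\epsilon^2Tm_v$. We now fix $\lambda=C_1$ so large that the terms containing $\epsilon$ can be absorbed, here and in \eqref{eq:B4}. This proves \eqref{eq:B2}.

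From now on $\lambda$ is a constant. Let $T_1=\min\{1,T\}$. Because $1=\|\vu\|\le\sqrt{m_v}+\|\vw\|$, inequality \eqref{eq:B2} gives
\[
\Delta\ge c\gamma^2(T_1m_v+T_1^2).
\]
The second part of \eqref{eq:key} follows from $\|R\vu\|^2\le m_v$ and $\|B\|\ge c$. For the first part, $B\vu=B\vv+\vv/\lambda$ and $\|B\vv\|_M\le\|\vv\|$ show that $|\alpha|\le C\|B\vu\|_M^2\le Cm_v$. As $R=EB$, we get from \eqref{eq:basic}
\[
\|RU\|_F^2\le\min\{m,\ \|H\|_F^2+h^2\}\le\min\{m,\ C(T^2+Tm_v)\}\le Cm\Delta/\gamma^2 .
\]
\end{proof}

We set $C_0=1+2C_2$ in (B). In both regimes we then have \eqref{eq:key} and $s\ge m+2\Theta$. We may assume $\Theta\ge1$, and we note that $\|R\|\|R^{-1}\|\le C\kappa$.

\subsection{Dependence on the restart length}

By \eqref{eq:key} and \eqref{eq:basic}, the relative decrease in a cycle is at least $c\min\{1,m/\kappa\}$. Longer cycles do better than this. Define
\begin{equation}\label{eq:rho}
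\nu=2-\frac{2\varphi}{\pi},\qquad L=\log(2\kappa),\qquad
\rho=\min\Big\{1,\ \frac m\kappa\max\{1,m/L\}^{\nu-1}\Big\}.
\end{equation}

\begin{lemma}\label{lem:rate}
In every cycle, $\Delta\ge\|R\vr\|^2/2$ or $T\ge c\rho\|B\|$. In particular, $\Delta\ge c\rho\|R\vr\|^2$.
\end{lemma}

\begin{proof}
Suppose that $\Delta<\|R\vr\|^2/2$, so that $\gamma\ge c\|\vr\|/\kappa$. We have $\|\va(t)\|\le t\|B\|$ and $|q_*(-t)|\le e^{t\|H\|_*}$. For $0<t\le\|A\|$ and $p\in\Pi_m$, formula \eqref{eq:eval} thus gives
\begin{equation}\label{eq:faber}
|p(-t)|\le C\kappa^2e^{CtT}\|p(A)\| .
\end{equation}
Let $\Phi$ be the exterior conformal map of the convex set $\{z:|z|\le\|A\|,\ |\arg z|\le\varphi\}\supset W(A)$, and let $p$ be its $m$th Faber polynomial. Then $\|p(A)\|\le2$ by \cite{Be05}, and $|p-\Phi^m|\le1$ outside the set by \cite{KP67}. The exterior angle at the origin is $\nu\pi$, so $\log|\Phi(-t)|\ge c(t/\|A\|)^{1/\nu}$.

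If $m\ge C_3L$ with a sufficiently large constant $C_3$, choose $t=\|A\|(C_3L/m)^\nu$. Then \eqref{eq:faber} forces $tT\ge cL$, that is, $T\ge cm^\nu L^{1-\nu}/\|A\|$. If $m<C_3L$, use $T\ge cm/\|A\|$. The last claim follows from \eqref{eq:key}.
\end{proof}

\section{Convergence analysis}\label{sec:conv}

In the next two subsections we assume that (A) or (B) holds and that all cycles are $\beta$-regular with
\begin{equation}\label{eq:beta}
\beta\le c_0\kappa^{-1/2},
\end{equation}
where $c_0$ is a sufficiently small constant. Expectations that refer to a single cycle are conditional on the previous cycles.

\subsection{Linear systems}

We begin with the shift $t=0$.

\begin{theorem}\label{thm:linear}
Each cycle satisfies $\E\|R\vr^+\|^2\le\|R\vr\|^2-\Delta/4$. Consequently,
\[
\E\|R\vr_n\|^2\le(1-c\rho)^n\|R\vb\|^2 .
\]
\end{theorem}

\begin{proof}
Regularity gives $\|\E\vx\|\le\beta$ and $\E\vx\vx^H\preceq(1+\beta)I/(s-m)$. By \eqref{eq:rplus}, \eqref{eq:key}, and $s-m\ge2\Theta$,
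\[
\E\|R\vr^+\|^2\le\|R\vr\|^2-\Delta+\frac{1+\beta}2\Delta+2\gamma^2\big|\E\,(R\vu)^HRU\vx\big| .
\]
The last expectation vanishes under $\psi_0$. Under $\psi$, its modulus is at most $\beta$ times the absolute moment under $\psi_0$, and so at most $\beta\|R\vu\|\|RU\|/\sqrt{s-m}$. The last term is therefore bounded by $2\beta\|R\vr\|\sqrt\Delta\le C\beta\sqrt\kappa\,\Delta$, where we used Lemma~\ref{lem:rate} and $\rho\ge1/\kappa$. Both claims now follow from \eqref{eq:beta} and Lemma~\ref{lem:rate}.
\end{proof}

\subsection{Stieltjes functions}

Without sketching, \eqref{eq:qlower} shows that the shifted residuals are no larger than the unshifted one. With sketching, $q_n$ may have zeros arbitrarily close to the negative real axis. We control their effect by small negative moments. This is where it matters that the sketch is complex.

\begin{lemma}\label{lem:shift}
For each $t\ge0$ there is an exponent $p\in(0,1/4]$, the same in all cycles, such that the sketched residual polynomial $q$ satisfies
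\[
\E\Big(\frac{\|R\vr^+\|}{\|R\vr\|\,|q(-t)|}\Big)^{p}\le e^{-c\rho}.
\]
\end{lemma}

\begin{proof}
By \eqref{eq:eval}, $q(-t)=q_*(-t)(1+\xi)$ with $\xi=\va(t)^T\vx$. From $\|\va(t)\|\le th$ and \eqref{eq:basic},
\begin{equation}\label{eq:anorm}
\|\va(t)\|^2\le Ct^2T\|B\|\le C\kappa\,(tT)^2 .
\end{equation}
Put $d=\log(1+tT)$, $v=\min\{1,t^2T\|B\|\}$, and $D=\Delta/\|R\vr\|^2$.

Let $0<p\le1/4$. For $r\le1$, the mean of $|1+z|^{-2p}$ over the circle $|z|=r$ equals $\sum_{k\ge0}\binom{-p}{k}^2r^{2k}$. This is at most $1+Cp^2r^2$, because $|\binom{-p}{k}|\le Cpk^{-3/4}$ for $k\ge1$. For $r>1$, the mean is $r^{-2p}$ times its value at $1/r$. Moreover, the mean of $\big||1+z|^{-2p}-1\big|$ is at most $Cp\log(1+r)$, as one sees by treating $r\le1/2$, $1/2<r<2$, and $r\ge2$ separately.

Under $\psi_0$, the phase of $\xi$ is uniform and $\E|\xi|^2\le\|\va(t)\|^2$. Jensen's inequality and regularity thus give
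\[
\E|1+\xi|^{-2p}\le1+Cp^2v+C\beta p\log(1+\|\va(t)\|).
\]
By \eqref{eq:anorm} and Bernoulli's inequality, $\log(1+\|\va(t)\|)\le C\sqrt\kappa\,d$. With \eqref{eq:qlower} and \eqref{eq:beta} we obtain
\begin{equation}\label{eq:negmom}
\log\E|q(-t)|^{-2p}\le-\tfrac32pd+Cp^2v .
\end{equation}

Choose $p=c_1\max\{\rho,(1+t\|B\|)^{-1}\}$. If the maximum is $\rho$, then $pv\le Cc_1D$ by Lemma~\ref{lem:rate}. Otherwise $pv\le c_1\min\{1,tT\}\le2c_1d$. For small $c_1$, the right-hand side of \eqref{eq:negmom} is therefore at most $-pd+pD/8$. By the Cauchy--Schwarz and Jensen inequalities and Theorem~\ref{thm:linear}, the logarithm of the expectation in the lemma is at most
\[
-\frac{pD}{8}+\frac12\Big(-pd+\frac{pD}{8}\Big)\le-\frac{p(D+d)}{16}.
\]
It remains to check that $p(D+d)\ge c\rho$. This is clear if $D\ge1/2$. Otherwise Lemma~\ref{lem:rate} gives $T\ge c\rho\|B\|$, so that $D+d\ge c\min\{1,\rho(1+t\|B\|)\}$, and the claim follows from the choice of $p$.
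\end{proof}

We can now prove the main result. The remaining step is to make the estimate uniform in the shift.

\begin{theorem}\label{thm:main}
Let $A$ be positive real, let $m\ge1$, and assume {\rm(A)} or {\rm(B)}. Let the sketches be independent and Gaussian or, more generally, let all cycles be $\beta$-regular with \eqref{eq:beta}. Let $\rho$ be given by \eqref{eq:rho}, let $0<\omega<1$, and let $n\ge C\rho^{-1}\log(2\kappa/\omega)$. Then, with probability at least $1-\omega$, the approximants \eqref{eq:rsgmres} satisfy
\[
\|f(A)\vb-\widetilde\vf_n\|\le f(\delta)\,\|\vb\|\,e^{-c\rho n}
\]
simultaneously for all Stieltjes functions $f$. The constants depend only on $\varphi$ in case {\rm(A)} and only on $P$ in case {\rm(B)}.
\end{theorem}

\begin{proof}
Let $X(t)=\|R\vr_n\|/(\|R\vb\|\,|Q_n(-t)|)$. Iterating Lemma~\ref{lem:shift} and applying Markov's inequality gives, for each fixed $t\ge0$,
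\begin{equation}\label{eq:fixedt}
\Prob\big(X(t)>e^{-c\rho n}\big)\le e^{-c\rho n}.
\end{equation}

We parametrize the shifts by $\theta=t/(t+\|A\|)\in[0,1)$ and denote derivatives with respect to $\theta$ by a dot. We have $\frac{\mathrm d}{\mathrm dt}\va(t)^T=-h\ve_m^T(I+tH)^{-2}$ and $\|(I+tH)^{-1}\|\le C\|A\|/(t+\|A\|)$. Hence $\|\dot\va\|\le C\kappa$.

For a centered complex normal variable $z$, the moment $\E|1+z|^{-7/4}$ is bounded independently of the variance. We use $\psi\le2\psi_0$, condition on $\sigma$ in \eqref{eq:law}, and apply H\"older's inequality with exponents $7$ and $7/6$. This gives
\[
\E\Big|\frac{\dot\va^T\vx}{1+\va^T\vx}\Big|^{3/2}\le C\kappa^{3/2}\,\E\sigma^{3/2}\le C\kappa^{3/2}.
\]
Let $Z(\theta)=\sum_{k=1}^n\log|1+\va_k(t)^T\vx_k|$, where $k$ numbers the cycles. By Minkowski's inequality, $\E\int_0^1|\dot Z|^{3/2}\d\theta\le C(n\kappa)^{3/2}$. So $\|\dot Z\|_{L^{3/2}}\le Cn\kappa/\omega$ with probability at least $1-\omega/2$. On this event, H\"older's inequality shows that $Z$ varies by at most one on any interval of length $1/\ell$, where $\ell=\lceil(Cn\kappa/\omega)^3\rceil$.

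The other factors $|q_*(-t)|$ of $|Q_n(-t)|$ increase with $t$. Therefore $\sup_{t\ge0}X(t)$ is at most $e$ times the maximum of $X$ over the points $\theta=0,1/\ell,\dots,1-1/\ell$. Since $\rho\ge1/\kappa$, the assumption on $n$ ensures $\ell e^{-c\rho n}\le\omega/2$. By \eqref{eq:fixedt} and a union bound, $\sup_tX(t)\le e^{1-c\rho n}$ with probability at least $1-\omega$.

Finally, $\|(tI+A)^{-1}\|\le1/(t+\delta)$ and \eqref{eq:rsgmres} give
\begin{equation}\label{eq:ferr}
\|f(A)\vb-\widetilde\vf_n\|\le f(\delta)\sup_{t\ge0}\frac{\|\vr_n\|}{|Q_n(-t)|}\le C\kappa f(\delta)\|\vb\|\sup_{t\ge0}X(t).
\end{equation}
For the values of $n$ considered, the factor $C\kappa$ is absorbed by halving $c$.
\end{proof}

\subsection{Restarted FOM without sketching}

The classical restarted Arnoldi (FOM) approximant $\vf_n$ of \cite{EE06,FGS14a} is given by \eqref{eq:rsgmres} with the FOM residual polynomials in place of $q_k$. It converges for Stieltjes functions of Hermitian positive definite matrices, but it can diverge for positive real ones \cite{FGS14b}. The identity \eqref{eq:trace} also gives a criterion for this method.

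\begin{theorem}\label{thm:fom}
If $\varphi<\pi/4$, then for every restart length $m$ and every Stieltjes function $f$,
\[
\|f(A)\vb-\vf_n\|\le C\kappa f(\delta)\|\vb\|e^{-cmn/\kappa}.
\]
\end{theorem}

\begin{proof}
We first show that for $\varphi\le\pi/4$ a FOM cycle does not increase $\|B\vr\|$. Let $Z=[U,\vu]^HB[U,\vu]$. The FOM residual is $\gamma[U,\vu]\vy$ with $y_{m+1}=1$. It is orthogonal to $\Span(BU)=\spK_m(A,\vr)$, so $Z^H\vy$ is a multiple of $\ve_{m+1}$. The old and the new error have the same component orthogonal to $\Span[U,\vu]$. By \eqref{eq:trace} it is thus enough to prove $\|Z\vy\|\le|\tr Z|$.

Write $Z=X^HDX$ as in \eqref{eq:sect}, let $\vx_j$ be the columns of $X^H$, and put $\vz=X^{-H}\ve_{m+1}$. Then $\vy=X^{-1}D\vz/(\vz^HD\vz)$, so that $Z\vy=X^HD^2\vz/(\vz^HD\vz)$. Also $\tr Z=\sum_jd_j\|\vx_j\|^2$. Since $\|X^H\vz\|=1$ and $|1+\bar d_j^{\,2}d_k^2|=2\cos(\varphi_j-\varphi_k)$,
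\begin{align*}
\|X^HD^2\vz\|&\le\tfrac12\big(\|X^H\vz\|^2+\|X^HD^2\vz\|^2\big)\\
&\le\sum_{j,k}\cos(\varphi_j-\varphi_k)\,|z_j|\|\vx_j\|\,|z_k|\|\vx_k\|\le|\vz^HD\vz|\,|\tr Z|,
\end{align*}
where the last step is \eqref{eq:sym}. This proves the claim.

Now let $\varphi<\pi/4$ and $z_0=(1-\tan\varphi)\delta/2$. The numerical range of $A-z_0I$ lies in the sector of half-angle $\pi/4$, and $\|(A-z_0I)^{-1}\|\le2/\delta$. As FOM is shift invariant, the claim applied to $A-z_0I$ gives $\|Q_n(A)\vb\|\le C\kappa|Q_n(z_0)|\|\vb\|$. Unless the method has terminated, $Q_n$ has $mn$ zeros $\theta\in W(A)$. Each of them satisfies
\[
|\theta-z_0|^2\le|\theta|^2-z_0\re\theta\le(1-c/\kappa)|\theta+t|^2\qquad(t\ge0).
\]
Hence $|Q_n(z_0)|\le e^{-cmn/\kappa}|Q_n(-t)|$, and the first inequality in \eqref{eq:ferr} completes the proof.
\end{proof}

The angle cannot be increased. For $A=\mathrm{diag}(e^{i\varphi},e^{-i\varphi})$, $\vb=[1,1]^T$, and $m=1$, each FOM cycle multiplies the residual norm by $\tan\varphi$.

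\section{Implementation with fast sketches}\label{sec:impl}

A dense Gaussian sketch costs $O(Ns)$ operations per vector, as much as the orthogonalization it replaces. We therefore consider $S=GS_0$, where $S_0\in\C^{s_0\times N}$ is a fast embedding and $G\in\C^{s\times s_0}$ is Gaussian. Both factors are drawn independently in each cycle. The constants in the next statement are absolute.

\begin{proposition}\label{prop:fast}
Let $\varepsilon\le c/(sm)$. Suppose that $\E S_0^HS_0=I$ and $\|S_0\|^2\le N$, and that $S_0$ satisfies \eqref{eq:embed} on any given subspace of dimension $m+1$ with probability at least $1-\omega_0$, where $\omega_0\le\varepsilon^2/N$. Conditionally on $S_0$ satisfying \eqref{eq:embed} on $\spK_{m+1}(A,\vr)$, a cycle with $S=GS_0$ is $\beta$-regular with $\beta\le C(sm\varepsilon)^2$.
\end{proposition}

\begin{proof}
Let $\Gamma$ be the Gram matrix of $S_0[U,\vu]$, let $\Gamma_m$ be its leading $m\times m$ block, and put $\widehat\vx=[\vx^T,1]^T$. Given $S_0$, an affine change of variables reduces the law of $\vx$ to \eqref{eq:law}. Its density $\psi_\Gamma$ satisfies
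\[
\frac{\psi_\Gamma(\vx)}{\psi_0(\vx)}=\frac{(\det\Gamma)^{s-m+1}}{(\det\Gamma_m)^{s-m}}
\Big(\frac{\widehat\vx^H\widehat\vx}{\widehat\vx^H\Gamma\widehat\vx}\Big)^{s+1}.
\]
For $\|\Gamma-I\|\le\varepsilon$ this equals $1+l_{\vx}(\Gamma-I)+O((sm\varepsilon)^2)$ uniformly in $\vx$, where $l_{\vx}$ is a linear functional of norm at most $Csm$. We have $\E\Gamma=I$, and $\|\Gamma-I\|\le N$ always holds. The conditional mean of $\Gamma-I$ therefore has norm at most $2N\omega_0\le2\varepsilon^2$. Averaging over $S_0$ proves the claim.
\end{proof}

Thus \eqref{eq:beta} holds for $\varepsilon=c\kappa^{-1/4}/(sm)$, and Theorem~\ref{thm:main} remains valid with failure probability $\omega+n\omega_0$. The subsampled randomized Hadamard transform meets the hypotheses with
\[
s_0=O\big(\varepsilon^{-2}(m+\log(N/\omega_0))\log(m/\omega_0)\big)
\]
rows \cite{BN19,Tr11}. Up to logarithms, $s_0$ is of order $s^2m^3\sqrt\kappa$. With truncated orthogonalization, sketching a cycle then costs $O(Nm\log N+mss_0)$ operations, and the second term depends on $N$ only logarithmically. We have not tried to optimize the powers of $m$.

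\section{Examples of failure}\label{sec:ex}

Both examples use $f(z)=1/z$, a diagonal matrix $A=\mathrm{diag}(\lambda_0,\dots,\lambda_m)$, and the vector $\vb$ of all ones. They can be padded to any size $N$ without changing the iteration. Restarted GMRES without sketching converges in both cases, as $A$ is positive real. In this section the constants depend on $m$ and $\varphi$, and $\kappa$ is sufficiently large.

Let $\ell_j$ be the value at zero of the $j$th Lagrange polynomial for the nodes $\lambda_0,\dots,\lambda_m$. The constraint $q(0)=1$ becomes $\sum_j\ell_jr_j^+/r_j=1$. The residual that minimizes $(\vr^+)^H\Gamma\vr^+$ for a positive definite matrix $\Gamma$ is therefore
\begin{equation}\label{eq:lagr}
\vr^+=\frac{\Gamma^{-1}\vw}{\vw^H\Gamma^{-1}\vw},\qquad w_j=\overline{\ell_j/r_j}.
\end{equation}
We will have $|\lambda_0|=m/\kappa$ and $|\lambda_j|=j$ for $j\ge1$. Then $\ell_0=1+O(1/\kappa)$, and $\ell_j=O(1/\kappa)$ for $j\ge1$.

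\subsection{Wide sectors}

Beyond $\pi/4$, no sketch size that depends only on $m$ and $\varphi$ is sufficient.

\begin{proposition}\label{prop:wide}
Let $m\ge1$ and $\pi/4<\varphi<\pi/2$. Let $\lambda_0=(m/\kappa)e^{i\varphi}$ and $\lambda_j=je^{-i\varphi}$ for $j\ge1$. If the sketches are independent and Gaussian with $m<s\le c\kappa/\log\kappa$, then $\|\vr_n\|\to\infty$ almost surely.
\end{proposition}

\begin{proof}
By \eqref{eq:lagr} with $\Gamma=I$ and by \eqref{eq:rplus}, the entry with index zero satisfies
\begin{equation}\label{eq:growth}
\log\Big|\frac{r_0^+}{r_0}\Big|=-\log|\ell_0|-Y(\vr)+\log|1+\xi|,\qquad
Y(\vr)=\log\Big(1+\sum_{j\ge1}\Big|\frac{\ell_jr_0}{\ell_0r_j}\Big|^2\Big),
\end{equation}
where $\xi$ is a linear functional of $\vx$. As $\cos2\varphi<0$, we have $-\log|\ell_0|=\sum_{j\ge1}\log|1-\lambda_0/\lambda_j|\ge c/\kappa$.

The phase of $\xi$ is uniform, so the conditional mean of $\log|1+\xi|$ is nonnegative by Jensen's formula. Its conditional variance is bounded. Indeed, it differs from $\max\{0,\log|\xi|\}$ by a term with bounded second moment, and the variance of $\log|\xi|$ does not depend on the scale of $\xi$.

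It remains to bound $Y$. By \eqref{eq:law}, the direction of $\vr^+$ is distributed as that of $\vy=\sigma^{-1}e^{i\theta}\vu+U\vg$ with a uniform phase $\theta$. The density of $\vy$ is proportional to $|\vu^H\vy|^{2(s-m)}e^{-\|\vy\|^2}$. Hence $\|\vy\|^2$ has mean $s+1$ and is independent of the direction. Each entry has the form $y_j=a\,\sigma^{-1}e^{i\theta}+b\,g$, where $|a|^2+|b|^2=1$ and $g$ is an independent standard complex normal variable. Both $\sigma^{-1}e^{i\theta}$ and $g$ have densities at most $1/\pi$, so $y_j$ has density at most $2/\pi$. Restricting to $\|\vy\|^2\le2(s+1)$, an event of probability at least $1/2$, we get
\[
\Prob\big(|r_j^+|^2\le\eta\|\vr^+\|^2\big)\le8(s+1)\eta\qquad\text{for all }\eta>0 .
\]
Integration shows that $\E Y(\vr^+)\le Cs\kappa^{-2}\log\kappa$ and that $\E Y(\vr^+)^2$ is bounded, uniformly in $\vr$.

We sum \eqref{eq:growth} over the cycles and apply the strong law of large numbers for martingale differences. This gives $\liminf n^{-1}\log\|\vr_n\|\ge c/\kappa-Cs\kappa^{-2}\log\kappa$ almost surely, which is positive under the assumption on $s$.
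\end{proof}

The dependence on $\kappa$ is sharp up to the logarithm. For any $\varphi<\pi/2$, the estimates after Lemma~\ref{lem:sect} show that a single minimal residual step already gives $\gamma^2\le(1-\cos^4\!\varphi/\kappa)\|\vr\|^2$. Since $\E\|\vr^+\|^2=\gamma^2s/(s-m)$, the residuals tend to zero once $s\ge m+2m\kappa\sec^4\!\varphi$.

\subsection{Fixed sketches}

If the same sketch is used in all cycles, then $s$ must be of order $\kappa$ even for Hermitian matrices.

\begin{proposition}\label{prop:fixed}
Let $m\ge1$, $\lambda_0=m/\kappa$, and $\lambda_j=j$ for $j\ge1$. Suppose that one Gaussian sketch $S$ with $m<s\le c\kappa$ is used in every cycle. Then $\inf_n\|\vr_n\|>0$ with probability at least $0.9$.
\end{proposition}

\begin{proof}
Let $\Gamma=S^HS$, and describe the direction of $\vr$ by $z_j=r_j/r_0$ for $j\ge1$. Let $\Psi(\vv)$ be the corresponding coordinates of $\Gamma^{-1}[1,\vv^T]^T$. By \eqref{eq:lagr}, a cycle maps $\vz$ to $\Psi(\vv(\vz))$, where $v_j(\vz)=\overline{\ell_j/(\ell_0z_j)}$.

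The point $\vz^*=\Psi(0)$ minimizes $\|S[1,\vz^T]^T\|$, so it has the law \eqref{eq:law}. With probability at least $0.9$, we therefore have $|z_j^*|\ge c/\sqrt s$ for all $j$, and also $\|\Gamma\|\|\Gamma^{-1}\|\le C$. On this event $\Psi$ is $C$-Lipschitz on the ball $\|\vv\|\le c$.

On the polydisc $\mathcal D=\{\vz:|z_j-z_j^*|\le|z_j^*|/2\text{ for all }j\}$, the map $\vv(\cdot)$ is bounded by $C\sqrt s/\kappa$ and has Lipschitz constant at most $Cs/\kappa$. If $s/\kappa$ is small enough, a cycle thus maps $\mathcal D$ and the initial point $[1,\dots,1]^T$ into $\mathcal D$, and it is a contraction on $\mathcal D$. So the directions of the residuals converge geometrically.

Finally, $S\vr_{n+1}$ is orthogonal to $S(\vr_n-\vr_{n+1})$. The ratio $\|S\vr_{n+1}\|/\|S\vr_n\|$ is hence the cosine of the angle between $S\vr_n$ and $S\vr_{n+1}$. These cosines are nonzero by \eqref{eq:lagr} and tend to one geometrically, so their product is positive.
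\end{proof}

\section{Conclusions}\label{sec:concl}

We have shown that restarted sketched GMRES converges for Stieltjes functions with a sketch size that is governed by the departure of $A$ from being Hermitian, and not by its condition number. In sectors of half-angle below $\pi/4$, a constant amount of oversampling suffices, and this angle is sharp. For general positive real matrices, $s=O(m)$ suffices when the number $P$ in \eqref{eq:phiP} is bounded. The practical consequence is that the sketch should be redrawn at each restart. For Hermitian positive definite matrices, this lowers the required number of rows from order $\kappa$ or more to $m+2$.

Several questions remain. Our proof gives a very pessimistic dependence of $C_0$ on $P$, and we do not know the correct one. The fast sketch of section~\ref{sec:impl} has an intermediate dimension proportional to $\sqrt\kappa$, and it would be useful to know whether a plain subsampled transform with $O(m)$ rows behaves like a Gaussian sketch here. The example in Proposition~\ref{prop:wide} is complex, so for real matrices and real sketches the critical angle may be larger.

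We have also not covered restarted sketched FOM. Its iterates have heavier tails, and the mean-square argument does not apply. In particular, our results do not explain why that method sometimes converges faster than its unsketched counterpart \cite{GMAM25}. Finally, the effect of rounding errors, studied for linear systems in \cite{BCM25}, still has to be combined with the present analysis.

\begin{thebibliography}{99}

\bibitem{BG22} O.~Balabanov and L.~Grigori, \emph{Randomized Gram--Schmidt process with application to GMRES}, SIAM J. Sci. Comput., 44 (2022), pp.~A1450--A1474.

\bibitem{BN19} O.~Balabanov and A.~Nouy, \emph{Randomized linear algebra for model reduction. Part I: Galerkin methods and error estimation}, Adv. Comput. Math., 45 (2019), pp.~2969--3019.

\bibitem{BP20} B.~Bartan and M.~Pilanci, \emph{Distributed sketching methods for privacy preserving regression}, preprint, 2020.

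\bibitem{Be05} B.~Beckermann, \emph{Image num\'erique, GMRES et polyn\^omes de Faber}, C. R. Math. Acad. Sci. Paris, 340 (2005), pp.~855--860.

\bibitem{BCM25} L.~Burke, E.~Carson, and Y.~Ma, \emph{On the numerical stability of sketched GMRES}, arXiv:2503.19086, 2025.

\bibitem{CKN24} A.~Cortinovis, D.~Kressner, and Y.~Nakatsukasa, \emph{Speeding up Krylov subspace methods for computing $f(A)b$ via randomization}, SIAM J. Matrix Anal. Appl., 45 (2024), pp.~619--633.

\bibitem{EE06} M.~Eiermann and O.~G. Ernst, \emph{A restarted Krylov subspace method for the evaluation of matrix functions}, SIAM J. Numer. Anal., 44 (2006), pp.~2481--2504.

\bibitem{EW26} E.~N. Epperly and R.~J. Webber, \emph{Sharp analysis of sketched least squares and randomized low-rank approximation}, arXiv:2605.19096, 2026.

\bibitem{FS12} D.~C.-L. Fong and M.~A. Saunders, \emph{CG versus MINRES: An empirical comparison}, SQU J. Sci., 17 (2012), pp.~44--62.

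\bibitem{FGS14a} A.~Frommer, S.~G\"uttel, and M.~Schweitzer, \emph{Efficient and stable Arnoldi restarts for matrix functions based on quadrature}, SIAM J. Matrix Anal. Appl., 35 (2014), pp.~661--683.

\bibitem{FGS14b} A.~Frommer, S.~G\"uttel, and M.~Schweitzer, \emph{Convergence of restarted Krylov subspace methods for Stieltjes functions of matrices}, SIAM J. Matrix Anal. Appl., 35 (2014), pp.~1602--1624.

\bibitem{GKSS26} L.~Grigori, D.~Kressner, N.~Shao, and I.~Simunec, \emph{Restoring similarity in randomized Krylov methods with applications to eigenvalue problems and matrix functions}, arXiv:2601.10248, 2026.

\bibitem{GMAM25} N.~L. Guidotti, P.-G. Martinsson, J.~A. Acebr\'on, and J.~Monteiro, \emph{Accelerating a restarted Krylov method for matrix functions with randomization}, preprint, 2025.

\bibitem{GLN26} S.~G\"uttel, J.~Liu, and L.~Nyman, \emph{Sketch-and-restart: Randomized sketching in quadrature-based restarting for matrix functions}, arXiv:2607.10354, 2026.

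\bibitem{GS23} S.~G\"uttel and M.~Schweitzer, \emph{Randomized sketching for Krylov approximations of large-scale matrix functions}, SIAM J. Matrix Anal. Appl., 44 (2023), pp.~1073--1095.

\bibitem{HS52} M.~R. Hestenes and E.~Stiefel, \emph{Methods of conjugate gradients for solving linear systems}, J. Res. Nat. Bur. Standards, 49 (1952), pp.~409--436.

\bibitem{KP67} T.~K\H{o}v\'ari and Ch.~Pommerenke, \emph{On Faber polynomials and Faber expansions}, Math. Z., 99 (1967), pp.~193--206.

\bibitem{NT24} Y.~Nakatsukasa and J.~A. Tropp, \emph{Fast and accurate randomized algorithms for linear systems and eigenvalue problems}, SIAM J. Matrix Anal. Appl., 45 (2024), pp.~1183--1214.

\bibitem{PPV95} C.~C. Paige, B.~N. Parlett, and H.~A. van der Vorst, \emph{Approximate solutions and eigenvalue bounds from Krylov subspaces}, Numer. Linear Algebra Appl., 2 (1995), pp.~115--133.

\bibitem{Tr11} J.~A. Tropp, \emph{Improved analysis of the subsampled randomized Hadamard transform}, Adv. Adapt. Data Anal., 3 (2011), pp.~115--126.

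\bibitem{Zh15} F.~Zhang, \emph{A matrix decomposition and its applications}, Linear Multilinear Algebra, 63 (2015), pp.~2033--2042.

\end{thebibliography}
\end{document}
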